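# Well-Posedness for Mixed Quasivariational-Like Inequalities with Cosmically Closed Operators

Claude

*Autonomous unpublished manuscript*

**Abstract** Ceng, Hadjisavvas, Schaible and Yao characterized the well-posedness of a mixed quasivariational-like inequality with an η-monotone, upper hemicontinuous operator through the diameters of its approximate solution sets. We replace these two hypotheses by cosmic closedness, a closed-graph property that includes limits at infinity. The domain $K$ is a closed convex set with interior points in a Banach space, the operator has nonempty weak* compact convex values, and the constraint maps are continuous, convex-valued and satisfy a relaxed interiority condition. We treat two cases. In the first, η satisfies a concavity and semicontinuity condition and the function $f$ is convex and lower semicontinuous. In the second, η satisfies a regularity condition instead, and $f$ is only continuous. In both cases, cosmic closedness is necessary and sufficient for the characterization by the Kuratowski measure to hold for all such constraint maps and functions. For the characterization by diameters it is sufficient, and it is necessary in the same sense when $K$ is noncompact and of dimension at least two.

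**Keywords** Mixed quasivariational-like inequalities · Well-posedness · Cosmic closedness · Nonmonotone multivalued maps · Measure of noncompactness

## 1 Introduction

Throughout, $E\neq\{0\}$ is a real Banach space with dual $E^*$, and $K\subseteq E$ is closed and convex with nonempty interior. The data are multivalued maps $S:K\to2^K$ and $F:K\to2^{E^*}$, a map $\eta:K\times K\to E$ with $\eta(x,x)=0$ for all $x$, and a function $f:K\to\mathbb R$. A point $x\in K$ solves the mixed quasivariational-like inequality if some $u\in F(x)$ satisfies

$$\text{(MQVLI)}\qquad x\in S(x),\qquad \langle u,\eta(x,y)\rangle+f(x)-f(y)\le0\quad\forall y\in S(x).$$

The choice $f=0$, $\eta(x,y)=x-y$ gives a quasivariational inequality, and $S\equiv K$ gives a mixed variational-like inequality.

Lignola (Ref. [8]) studied well-posedness for single-valued quasivariational inequalities. Ceng, Hadjisavvas, Schaible and Yao (Ref. [3], Theorem 3.1) then proved that (MQVLI) is well-posed if and only if its sets $Q_\varepsilon$ of approximate solutions satisfy

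$$Q_\varepsilon\ne\emptyset\quad\forall\varepsilon>0,\qquad \lim_{\varepsilon\to0}\operatorname{diam}Q_\varepsilon=0. \tag{1}$$

Their hypotheses are as follows.

- (H1) $S$ has nonempty convex values, and $S(x_n)$ Mosco converges to $S(x)$ whenever $x_n\to x$.
- (H2) If $(x_n)$ converges, then $\bigcap_{n\ge m}S(x_n)$ has interior points for some $m$. In particular, $\operatorname{int}K\neq\emptyset$.
- (H3) $F$ is η-monotone and upper hemicontinuous, with nonempty weak* compact convex values.
- (H4) $f$ is convex and lower semicontinuous, η is separately norm-to-weak continuous, and $\langle u,\eta(x,\cdot)\rangle$ is concave for all $u\in F(K)$ and $x\in K$.

Their Theorem 3.2 dispenses with (H2) and monotonicity when $F$ is upper semicontinuous and $f,\eta$ are continuous.

Later papers treat α-well-posedness (Ref. [12]), systems (Ref. [4]), and hemivariational terms with α-η-monotone maps (Ref. [10]). For bounded operators that are pseudomonotone in the sense of Brezis, Sofonea and Xiao (Ref. [16]) obtained a diameter criterion on a fixed constraint set. Kanzow and Steck (Ref. [7]) proved for such operators that limits of approximate solutions are solutions when the constraint set moves in a weakly Mosco continuous way. Closedness of solution maps under quasimonotonicity is studied in Ref. [1]. To our knowledge, the hypotheses on the operator in this literature have only been shown to be sufficient.

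We determine which operators make the characterization valid for all admissible $S$ and $f$. They are the *cosmically closed* ones, with a restriction on $K$ in the converse for diameters. For $\eta(x,y)=x-y$, the property concerns sequences $u_n\in F(x_n)$ with $x_n\to x$. Bounded ones must cluster only in $F(x)+N_K(x)$, where $N_K(x)$ is the normal cone. For those tending to infinity, the directions must cluster only in $N_K(x)$. The results are the following.

1. Cosmic closedness suffices for the characterization (1), even with (H2) relaxed (Theorem 3.1). This strictly contains Theorem 3.1 of Ref. [3], and it covers operators that are neither monotone nor locally bounded.
2. Suppose that $\dim E\ge2$ and $K$ is noncompact. For every operator that is not cosmically closed, there are a linear $f$ and a map $S$ satisfying (H1) and (H2) such that (1) holds but there is no solution (Theorem 3.2). For well-posedness in the generalized sense, the corresponding equivalence holds without these two restrictions (Theorem 4.1).

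Both results are proved for operators with nonempty weak* compact convex values, in two settings. The first keeps the concavity and convexity in (H4). The second drops both, and assumes that η is regular and $f$ is continuous. We do not treat L-well-posedness, and we recover Theorem 3.2 of Ref. [3] only under our relaxed interiority condition.

Section 2 contains the definitions, three lemmas and a criterion for cosmic closedness. Section 3 deals with well-posedness, and Sect. 4 with well-posedness in the generalized sense.

## 2 Preliminaries

We write $B(x,r)$ for a closed ball, $d(x,A)$ for distance, with $d(x,\emptyset)=\infty$, and

$$N_K(x)=\{w\in E^*:\langle w,y-x\rangle\le0\ \ \forall y\in K\}.$$

Convergence in $E$ is in norm. Cluster points in $E^*$, and upper semicontinuity of maps into $E^*$, refer to the weak* topology. We abbreviate upper and lower semicontinuous to usc and lsc. A map is *upper hemicontinuous* if it is usc on each segment.

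Unless stated otherwise, **$F$ has nonempty weak\* compact convex values**. We use three standard facts. A finite convex lsc function on $K$ is continuous on $\operatorname{int}K$. A usc map with weak* compact values has closed graph and sends compact sets to weak* compact, hence bounded, sets. A bounded weak* convergent net converges uniformly on compact subsets of $E$.

For $\varepsilon>0$, let $Q_\varepsilon$ be the set of $x\in K$ such that $d(x,S(x))\le\varepsilon$ and, for some $u\in F(x)$,

$$\langle u,\eta(x,y)\rangle+f(x)-f(y)\le\varepsilon\quad\forall y\in S(x).$$

These sets increase with ε and contain all solutions. Requiring $d(x,S(x))<\varepsilon$, as in Ref. [3], would change none of the results.

**Definition 2.1** (Ref. [3]) A sequence $(x_n)$ is *approximating* if $x_n\in Q_{\varepsilon_n}$ for some positive $\varepsilon_n\to0$. The problem is *well-posed* if it has exactly one solution and all approximating sequences converge to it. It is *well-posed in the generalized sense* if it has a solution and each approximating sequence has a subsequence converging to a solution.

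**Definition 2.2** The map $S$ is *admissible* if its values are nonempty and convex and, whenever $x_n\to x$ in $K$, the following hold:

- (S1) $S(x)$ is the set of limits of convergent sequences $y_n\in S(x_n)$;
- (S2) $S(x)\cap\operatorname{int}K\ne\emptyset$, and $\bigcap_{n\ge m}(S(x_n)+C)$ has interior points for some $m$ and some compact $C\subseteq E$.

Hypotheses (H1) and (H2) imply admissibility, with $C=\{0\}$. In finite dimensions, the second part of (S2) follows from (S1).

We always work in one of the following two cases.

**(A) The concave case.** The function $\langle u,\eta(x,\cdot)\rangle$ is concave and usc on $K$ for all $x\in K$ and $u\in F(x)$. We call $f$ *admissible* if it is convex and lsc, and we put $\eta_x(y)=\eta(x,y)$.

**(B) The regular case.** The map η is continuous, and for each $x\in K$ there is a bounded linear surjection $L_x:E\to E$ such that

$$\|\eta(x',y)-L_x(x'-y)\|=o(\|x'-y\|)\quad\text{as }x',y\to x\text{ in }K, \tag{2}$$

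$$\eta(x,K)\subseteq\overline{\textstyle\bigcup_{t\ge0}tL_x(x-K)}. \tag{3}$$

We call $f$ *admissible* if it is continuous, and we put $\eta_x(y)=L_x(x-y)$. By surjectivity, there is $\gamma_x>0$ with $\|L_x^*u\|\ge\gamma_x\|u\|$ for all $u\in E^*$.

Condition (3) is automatic at interior points. Thus, for $K=E$, case (B) includes every $C^1$ map η that vanishes on the diagonal and whose first partial derivative is onto there. For any $K$, it includes $\eta(x,y)=m(x,y)(x-y)$ with $m$ positive and continuous.

In both cases we set

$$G(x)=\{p\in E^*:\ \exists u\in F(x)\ \ \forall y\in K,\ \ \langle u,\eta_x(y)\rangle\le\langle p,x-y\rangle\},$$

$$\mu_x(y)=\min_{u\in F(x)}\langle u,\eta_x(y)\rangle .$$

In case (B), $G(x)=L_x^*F(x)+N_K(x)$. In case (A), $G$ is modeled on the operator associated with a bifunction in Ref. [6].

**Definition 2.3** A sequence $(p_n)$ in $E^*$ is a *slope sequence at* $x\in K$ if there are $x_n\to x$ in $K$ and $u_n\in F(x_n)$ with the following property. In case (B), $p_n=L_x^*u_n$. In case (A), there are $\lambda_n\ge0$ with $\lambda_n/(1+\|p_n\|)\to0$ and

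$$\langle u_n,\eta(x_n,y)\rangle\le\langle p_n,x_n-y\rangle+\lambda_n\quad\forall y\in K. \tag{4}$$

The map $F$ is *cosmically closed* (with respect to η) if every slope sequence $(p_n)$ at every $x\in K$ satisfies:

- (C1) if $(p_n)$ is bounded, all its cluster points lie in $G(x)$;
- (C2) if $\|p_n\|\to\infty$, all cluster points of $(p_n/\|p_n\|)$ lie in $N_K(x)$.

The name is borrowed from the cosmic closure of Rockafellar and Wets (Ref. [14]), which adds directions to a space as points at infinity. When both cases apply, the two versions of the definition agree; see Remark 4.1.

**Lemma 2.1** *If $p\notin G(x)$, then $\mu_x(z)>\langle p,x-z\rangle$ for some $z\in\operatorname{int}K$.*

*Proof* The function $\psi(u,y)=\langle u,\eta_x(y)\rangle-\langle p,x-y\rangle$ is affine and weak* continuous in $u$ on the compact convex set $F(x)$. It is concave and usc in $y\in K$. Sion's minimax theorem (Ref. [15]) gives

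$$\sup_y\min_u\psi=\min_u\sup_y\psi,$$

and the right side is positive because $p\notin G(x)$. So the finite concave function $\min_u\psi(u,\cdot)$ is positive at some $y\in K$. By concavity, it is positive at $(1-t)y+tz_0$ for $z_0\in\operatorname{int}K$ and small $t>0$. □

Condition (S2) is related to the compactly epi-Lipschitz property of Borwein and Strojwas (Ref. [2]). The next lemma adapts the familiar use of that property to keep unit normals from tending weak* to zero.

**Lemma 2.2** *Let $S$ be admissible, $x_n\to x$, $z\in S(x)\cap\operatorname{int}K$ and $\rho>0$. Let $w_n\in E^*$ be unit vectors with*

$$\limsup_n\ \sup\{\langle w_n,x-y\rangle:y\in S(x_n)\cap B(z,\rho)\}\le0. \tag{5}$$

*Then no cluster point of $(w_n)$ lies in $N_K(x)$.*

*Proof* Suppose that a subnet converges to $w\in N_K(x)$. Choose $z_n\in S(x_n)$ with $z_n\to z$. By (5), $\langle w,x-z\rangle\le0$. Hence $w$ attains its maximum over $K$ at the interior point $z$, and $w=0$.

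By (S2), some ball $B(a,2r)$ lies in $S(x_n)+C$ for all large $n$. Choose $b_n$ with $\|b_n\|\le2r$ and $\langle w_n,b_n\rangle=-r$. Write $a+b_n=y_n+c_n$ with $y_n\in S(x_n)$ and $c_n\in C$. Since $(y_n)$ is bounded, there is a fixed $t\in(0,1)$ such that

$$y_n'=(1-t)z_n+ty_n\in S(x_n)\cap B(z,\rho)$$

for large $n$. Now $x-y_n'=k_n-tb_n$, where the points $k_n=x-(1-t)z_n-t(a-c_n)$ lie in a compact set. Along the subnet, therefore, $\langle w_n,x-y_n'\rangle\to tr>0$. This contradicts (5). □

Lin and Sternfeld (Ref. [9]) proved that a convex subset of a normed space that is not totally bounded has a Lipschitz self-map $g_0$ with $\inf_\xi\|g_0(\xi)-\xi\|>0$. We need a continuous map of this kind with prescribed behavior near one point.

**Lemma 2.3** *Let $\dim E\ge2$, let $K$ be noncompact, and let $x\in K$ and $z\in(\operatorname{int}K)\setminus\{x\}$. There are $\delta>0$ and a continuous $h:K\to\operatorname{int}K$ such that $h=z$ on $K\cap B(x,\delta)$ and $\|h(\xi)-\xi\|\ge3\delta$ for all $\xi\in K$.*

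*Proof* Being complete and noncompact, $K$ is not totally bounded. Take $g_0$ as above, with displacement at least $2a>0$, and put

$$g(\xi)=g_0(\xi)+\frac{a}{a+\|z-g_0(\xi)\|}\,(z-g_0(\xi)).$$

Then $g:K\to\operatorname{int}K$ is continuous and $\|g(\xi)-\xi\|\ge a$. Since $\dim E\ge2$, there is a path $\pi:[1,2]\to(\operatorname{int}K)\setminus\{x\}$ from $z$ to $g(x)$. Choose $0<\delta\le a/6$ with $\|\pi(t)-x\|\ge5\delta$ on $[1,2]$. With $t=\|\xi-x\|/\delta$, define

$$h(\xi)=\begin{cases}z,&t\le1,\\ \pi(t),&1\le t\le2,\\ g\big(x+(t-2)(\xi-x)\big),&2\le t\le3,\\ g(\xi),&t\ge3.\end{cases}$$

This map is continuous. Its displacement is at least $5\delta-2\delta$ for $t\le2$, and at least $a-3\delta\ge3\delta$ for $t\ge2$. □

The following criterion allows relaxed monotonicity in the spirit of Ref. [5]; η-monotonicity is the case $\omega=0$. The last step of the proof is Minty's argument, in the form used in Lemma 2.2 of Ref. [3].

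**Proposition 2.1** *Let $F=F_1+F_2$, where both maps have nonempty weak\* compact convex values, $F_1$ is upper hemicontinuous and $F_2$ is usc. Suppose that*

$$\langle u-v,\eta(x,y)\rangle\ge-\omega(\|x-y\|)\qquad\forall x,y\in K,\ u\in F_1(x),\ v\in F_1(y),$$

*where $\omega\geq0$ is continuous and $\omega(t)=o(t)$ as $t\downarrow0$. In case (A), suppose also that:*

- *$\langle u,\eta(x,\cdot)\rangle$ is concave for all $x\in K$ and $u\in F_1(K)\cup F_2(K)$;*
- *each $\eta(\cdot,y)$ is continuous, or only norm-to-weak continuous if $F_2=0$.*

*Then $F$ is cosmically closed.*

*Proof* Let $(p_n)$ be a slope sequence at $x$. Write $u_n=a_n+b_n$ with $a_n\in F_1(x_n)$ and $b_n\in F_2(x_n)$. Then $(b_n)$ is bounded and its cluster points lie in $F_2(x)$. For $y\in K$ and $v\in F_1(y)$,

$$\langle v+b_n,\eta(x_n,y)\rangle-\omega(\|x_n-y\|)\le\langle u_n,\eta(x_n,y)\rangle, \tag{6}$$

and the left side is bounded in $n$.

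Suppose that $\|p_n\|\to\infty$, and let $w$ be a cluster point of $(p_n/\|p_n\|)$. In case (A), divide (4) and (6) by $\|p_n\|$ to obtain $\langle w,x-y\rangle\ge0$ for all $y\in K$. In case (B), $w=L_x^*e$ for a cluster point $e$ of the bounded sequence $(u_n/\|p_n\|)$. Then (6) gives $\langle e,\eta(x,y)\rangle\ge0$ for all $y\in K$. Replace $y$ by $y_t=x+t(y-x)$, divide by $t$ and use (2). Again $\langle w,x-y\rangle\ge0$. This proves (C2).

Now let $(p_n)$ be bounded, with cluster point $p$. Pass to a subnet along which $p_n\to p$ and $b_n\to b\in F_2(x)$. In case (B), arrange also that $u_n\to u$, so that $p=L_x^*u$. For all $y\in K$ and $v\in F_1(y)$, we get

$$\langle v+b,\eta(x,y)\rangle-\omega(\|x-y\|)\le\begin{cases}\langle p,x-y\rangle&\text{in case (A)},\\ \langle u,\eta(x,y)\rangle&\text{in case (B)}.\end{cases}$$

Apply this to $y_t$ and $v_t\in F_1(y_t)$, and divide by $t$. The $v_t$ are bounded, by upper hemicontinuity. Concavity in case (A), or (2) in case (B), yields

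$$\langle v_t+b,\eta_x(y)\rangle\le\langle p,x-y\rangle+o(1)\qquad(t\downarrow0).$$

The $v_t$ have a cluster point in $F_1(x)$ as $t\downarrow0$. Hence $\mu_x(y)\le\langle p,x-y\rangle$ for all $y\in K$, and $p\in G(x)$ by Lemma 2.1. □

**Example 2.1** Let $K=E=\ell^2$, with its usual basis $(e_n)$, and let $\eta(x,y)=x-y$. Put

$$F(x)=\sum_{n\ge1}n\max\{0,\,1-4n\|x-e_n/n\|\}\,e_n .$$

The balls $B(e_n/n,1/(4n))$ are disjoint and accumulate only at $0$. So $F$ is continuous away from $0$, and $F(0)=0$. If $x_k\to0$, the nonzero values $F(x_k)$ are multiples of basis vectors whose indices tend to infinity. Thus (C1) and (C2) hold in case (B).

However, $F(e_n/n)=ne_n$, so $F$ is not locally bounded. Monotone maps defined on all of $E$ are locally bounded (Ref. [13]). Hence $F$ is not the sum of a monotone map and a usc map with weak* compact values.

## 3 Case of a Unique Solution

We first show that cosmic closedness is sufficient.

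**Theorem 3.1** *Assume case (A) or case (B). Let $F$ be cosmically closed, and let $S$ and $f$ be admissible. Then (MQVLI) is well-posed if and only if (1) holds.*

The main step is the next lemma, which is needed again in Sect. 4.

**Lemma 3.1** *Under the assumptions of Theorem 3.1, the limit $x$ of a convergent approximating sequence $(x_n)$ solves (MQVLI).*

*Proof* There are $u_n\in F(x_n)$ and positive $\varepsilon_n\to0$ with

$$\langle u_n,\eta(x_n,y)\rangle\le f(y)-f(x_n)+\varepsilon_n\quad\forall y\in S(x_n). \tag{7}$$

There are also $x_n'\in S(x_n)$ with $x_n'\to x$, so $x\in S(x)$. Fix $z\in S(x)\cap\operatorname{int}K$ and $z_n\in S(x_n)$ with $z_n\to z$. After discarding finitely many terms, $z_n\in\operatorname{int}K$.

*Case (A).* The concave function $\langle u_n,\eta(x_n,\cdot)\rangle$ is continuous at $z_n$, so its hypograph over $K$ has nonempty interior. By (7), this interior misses the convex epigraph of $f-f(x_n)+\varepsilon_n$ over $S(x_n)$. A closed hyperplane separates the two sets. It is not vertical, because $z_n\in S(x_n)\cap\operatorname{int}K$. We obtain $p_n\in E^*$ and $\lambda_n\in\mathbb R$ satisfying (4) and

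$$\langle p_n,x_n-y\rangle+\lambda_n\le f(y)-f(x_n)+\varepsilon_n\quad\forall y\in S(x_n). \tag{8}$$

Taking $y=x_n$ in (4) shows that $\lambda_n\ge0$.

Let $y\in S(x)$ and $t\in(0,1)$, and choose $y_n\in S(x_n)$ with $y_n\to y$. The points $y_n^t=(1-t)y_n+tz_n\in S(x_n)$ converge to $y^t=(1-t)y+tz\in\operatorname{int}K$, where $f$ is continuous. Since $f$ is convex and lsc, (8) gives

$$\limsup_n\big[\langle p_n,x_n-y_n^t\rangle+\lambda_n\big]\le(1-t)f(y)+tf(z)-f(x). \tag{9}$$

For $y=x$, it follows that

$$\limsup_n\frac{\lambda_n}{1+\|p_n\|}\le t\big(\|x-z\|+|f(z)-f(x)|\big).$$

As $t$ is arbitrary, $(p_n)$ is a slope sequence at $x$.

Suppose that $\|p_n\|\to\infty$ along a subsequence. Choose $\rho>0$ such that $B(z,\rho)\subseteq K$ and $f$ is bounded on this ball. The sequence $(f(x_n))$ is bounded below. Dividing (8) by $\|p_n\|$ shows that $w_n=p_n/\|p_n\|$ satisfies (5) along the subsequence. These unit vectors have a cluster point, so Lemma 2.2 contradicts (C2).

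Thus $(p_n)$ is bounded, and by (C1) it has a cluster point $p\in G(x)$. Pass to this cluster point in (9) and let $t\downarrow0$. This gives $\langle p,x-y\rangle\le f(y)-f(x)$ for all $y\in S(x)$. By the definition of $G(x)$, the point $x$ is a solution.

*Case (B).* Put $p_n=L_x^*u_n$, and suppose that $\|p_n\|\to\infty$ along a subsequence. Given $\sigma>0$, choose a neighborhood $U$ of $x$ in $K$ on which $f$ is bounded and the left side of (2) is at most $\sigma\|x'-y\|$. There is a fixed $t\in(0,1)$ such that, for all large $n$ and all $y\in S(x_n)\cap B(z,1)$,

$$y'=(1-t)x_n'+ty\in S(x_n)\cap U.$$

By (7), for a constant $M$,

$$\langle p_n,x_n-y'\rangle\le M+\sigma\gamma_x^{-1}\|p_n\|\,\|x_n-y'\|.$$

Here $x_n-y'=t(x-y)+o(1)$, uniformly in $y$. After division by $t\|p_n\|$, we see that the left side of (5), for $w_n=p_n/\|p_n\|$ and $\rho=1$, is at most $\sigma\gamma_x^{-1}(\|x-z\|+1)$. Since σ is arbitrary, Lemma 2.2 again contradicts (C2).

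Hence $(p_n)$ and $(u_n)$ are bounded. Let $u$ be a cluster point of $(u_n)$. By (C1), $L_x^*u\in G(x)$, so some $v\in F(x)$ satisfies $\langle u-v,L_x(x-y)\rangle\ge0$ for all $y\in K$. By (3), $\langle u-v,\eta(x,y)\rangle\ge0$ for all $y\in K$. Given $y\in S(x)$, apply (7) at points $y_n\in S(x_n)$ tending to $y$. Continuity of η and $f$ gives

$$\langle v,\eta(x,y)\rangle\le\langle u,\eta(x,y)\rangle\le f(y)-f(x).$$

So $x$ is a solution. □

*Proof of Theorem 3.1* The remaining argument is the standard one of Refs. [3, 8]. If (1) holds, approximating sequences exist and each of them is Cauchy. By Lemma 3.1, its limit is a solution. All solutions lie in every $Q_\varepsilon$, so there is only one.

Conversely, let the problem be well-posed. Each $Q_\varepsilon$ contains the solution. If the diameters did not tend to zero, we could choose $x_n,y_n\in Q_{1/n}$ with $\inf_n\|x_n-y_n\|>0$. These two approximating sequences could not have the same limit. □

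Under (H1)–(H4), case (A) holds and Proposition 2.1 applies with $F_2=0$ and $\omega=0$. So Theorem 3.1 contains Theorem 3.1 of Ref. [3]. Case (B) gives a version of that theorem with no concavity of η and no convexity of $f$.

**Corollary 3.1** *Let η be as in case (B), let $F$ satisfy (H3), let $S$ be admissible, and let $f$ be continuous. Then (MQVLI) is well-posed if and only if (1) holds.*

*Proof* Combine Proposition 2.1 and Theorem 3.1. □

**Remark 3.1** (a) The proof of Theorem 3.1 uses no assumption on the values of $F$, which may be empty or unbounded. For example, let $\eta(x,y)=x-y$ and let $F$ be a maximal monotone operator on $E$ whose domain is a dense subset of $K$. Passing to the limit in $\langle u_n-v,x_n-y\rangle\ge0$, where $v\in F(y)$, gives (C1) in case (B) by maximality. Dividing first by $\|u_n\|$ gives (C2). So the theorem applies to such operators in any Banach space.

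(b) In case (A), the theorem extends to the α-well-posedness of Ref. [12]. There a term $\beta\|x_n-y\|^2$, with a fixed $\beta\ge0$, is added to the right side of (7). This convex term passes to (8), is bounded on $B(z,\rho)$, and adds $\beta\|x-y^t\|^2$ to (9). The same proof gives

$$\langle p,x-y\rangle\le f(y)-f(x)+\beta\|x-y\|^2\quad\forall y\in S(x).$$

To remove the last term, replace $y$ by $x+s(y-x)$, use convexity, divide by $s$ and let $s\downarrow0$.

We turn to necessity.

**Theorem 3.2** *Assume case (A) or case (B). Let $\dim E\ge2$ and let $K$ be noncompact. Suppose that $F$ is not cosmically closed. Then there are a continuous linear function $f$ and a Hausdorff continuous map $S$ with closed bounded convex values, satisfying (H1) and (H2), such that (1) holds and (MQVLI) has no solution.*

The proof starts by converting the failure of cosmic closedness into inequalities on truncated cones. This step needs no restriction on $K$ or on the dimension.

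**Lemma 3.2** *Assume case (A) or case (B), and suppose that $F$ is not cosmically closed. Then there are $x\in K$, a ball $B(z,\rho)\subseteq K$ with $z\ne x$ and $\rho>0$, a functional $c\in E^*$, and sequences $x_n\to x$, $u_n\in F(x_n)$ and $\theta_n\to0$ in $[0,1]$, such that*

$$\langle u,\eta(x,z)\rangle>\langle c,x-z\rangle\quad\forall u\in F(x), \tag{10}$$

$$\langle u_n,\eta(x_n,y)\rangle\le\langle c,x_n-y\rangle\quad\text{for all }y=x+s(y'-x),\ s\in[\theta_n,1],\ y'\in B(z,\rho). \tag{11}$$

*Proof* Take a slope sequence $(p_n)$ at a point $x$ that violates (C1) or (C2), with its associated $x_n$ and $u_n$. We first find $\hat z\in(\operatorname{int}K)\setminus\{x\}$, $c\in E^*$ and $\kappa>0$ such that, along a subsequence, $q_n=p_n-c$ satisfies

$$\mu_x(\hat z)>\langle c,x-\hat z\rangle,\qquad\inf_n\|q_n\|>0,\qquad\langle q_n,\hat z-x\rangle\ge2\kappa\|q_n\|. \tag{12}$$

If (C1) fails at a cluster point $p$, take $\hat z$ from Lemma 2.1. Then $\hat z\ne x$, since $\mu_x(x)=0$. Choose $c$ with

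$$\langle p,x-\hat z\rangle<\langle c,x-\hat z\rangle<\mu_x(\hat z).$$

Along a subsequence, $\langle q_n,\hat z-x\rangle$ has a positive limit. As $(q_n)$ is bounded, (12) follows.

If (C2) fails at a cluster point $w$, choose $\hat z\in\operatorname{int}K$ with $\langle w,\hat z-x\rangle>0$. Take any $c$ satisfying the first inequality of (12). Along a subsequence, $\langle q_n,\hat z-x\rangle/\|q_n\|$ tends to $\langle w,\hat z-x\rangle$, and (12) follows again.

In either situation, $(1+\|p_n\|)/\|q_n\|$ is bounded. Decrease κ so that $B(\hat z,\kappa)\subseteq K$. For $y=x+s(y'-x)$ with $s\in[0,1]$ and $y'\in B(\hat z,\kappa)$, (12) gives

$$\langle q_n,x_n-y\rangle\le\|q_n\|\big(\|x_n-x\|-s\kappa\big). \tag{13}$$

*Case (A).* Put $z=\hat z$, $\rho=\kappa$ and

$$\theta_n=\kappa^{-1}\big(\|x_n-x\|+\lambda_n/\|q_n\|\big).$$

Then $\theta_n\to0$. Inequality (10) follows from (12), and (11) follows from (4) and (13).

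*Case (B).* There is $M>0$ with $\|u_n\|\le M\|q_n\|$. Put $R=\|\hat z-x\|+\kappa$ and $\sigma=\kappa/(2MR)$. Let $z=x+\tau(\hat z-x)$ and $\rho=\tau\kappa$, where $\tau\in(0,1]$. By (2), uniformly in $u\in F(x)$,

$$\langle u,\eta(x,z)\rangle-\langle c,x-z\rangle\ge\tau\big[\mu_x(\hat z)-\langle c,x-\hat z\rangle\big]-o(\tau).$$

Fix τ so small that (10) holds and, for all large $n$ and all $y\in K\cap B(x,\tau R)$,

$$\|\eta(x_n,y)-L_x(x_n-y)\|\le\sigma\|x_n-y\|.$$

A point $y=x+s(y'-x)$ with $s\in[0,1]$ and $y'\in B(z,\rho)$ has the form $x+s\tau(y''-x)$ with $y''\in B(\hat z,\kappa)$. In particular, $\|y-x\|\le s\tau R$. Using (13), we obtain

$$\begin{aligned}\langle u_n,\eta(x_n,y)\rangle-\langle c,x_n-y\rangle&\le\langle q_n,x_n-y\rangle+\sigma M\|q_n\|\big(\|x_n-x\|+s\tau R\big)\\&\le\|q_n\|\big(2\|x_n-x\|-s\tau\kappa/2\big).\end{aligned}$$

So (11) holds with $\theta_n=4\|x_n-x\|/(\tau\kappa)$.

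In both cases we discard finitely many terms, so that all the estimates hold and $\theta_n\le1$. □

*Proof of Theorem 3.2* Take the objects of Lemma 3.2 and put $f=-c$. Comparing (10) with (11) at $y=z$ shows that $t_n=\|x_n-x\|$ is positive. Take $h$ and δ from Lemma 2.3. For $\xi\in K$, define

$$\theta(\xi)=\min\Big\{1,\ \frac{\|\xi-x\|}{\delta}+\sup_n\theta_n\min\Big\{1,\frac{\|\xi-x\|}{t_n}\Big\}\Big\},$$

$$r(\xi)=\min\{\rho,\ \delta,\ d(h(\xi),E\setminus K)\},$$

$$S(\xi)=\{x+s(y-x):\ \theta(\xi)\le s\le1,\ y\in B(h(\xi),r(\xi))\}.$$

*Step 1: properties of $S$.* Since $\theta_n\to0$, the supremum defining θ is a uniform limit of finite maxima. Hence θ is continuous, with $\theta(x)=0$ and $\theta(x_n)\ge\theta_n$. The function $r$ is continuous and positive.

The sets $S(\xi)$ are therefore closed bounded convex subsets of $K$ that depend continuously on ξ in the Hausdorff metric. Hausdorff convergence of closed convex sets implies Mosco convergence, so (H1) holds. If $\xi_n\to\xi$, then $B(h(\xi),r(\xi)/2)\subseteq S(\xi_n)$ for large $n$. This is (H2).

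*Step 2: an approximating sequence whose limit is not a solution.* For large $n$ we have $h(x_n)=z$, and (11) gives

$$\langle u_n,\eta(x_n,y)\rangle+f(x_n)-f(y)\le0\quad\forall y\in S(x_n).$$

Also $d(x_n,S(x_n))\le t_n+\theta(x_n)\|z-x\|\to0$. Thus a tail of $(x_n)$ is approximating, and every $Q_\varepsilon$ is nonempty. Since $z\in S(x)$, (10) shows that $x$ is not a solution.

*Step 3: the size of $Q_\varepsilon$.* We have $\|z-x\|=\|h(x)-x\|\ge3\delta$. If $\|\xi-x\|\le\delta$, then each $y\in S(\xi)$ satisfies

$$\|y-x\|\ge2\delta\,\theta(\xi)\ge2\|\xi-x\|,$$

so $d(\xi,S(\xi))\ge\|\xi-x\|$. If $\|\xi-x\|\ge\delta$, then $S(\xi)=B(h(\xi),r(\xi))$, so $d(\xi,S(\xi))\ge2\delta$.

Consequently $Q_\varepsilon\subseteq B(x,\varepsilon)$ for $\varepsilon<\delta$, and (1) holds. The only possible solution is $x$, which Step 2 excludes. □

**Remark 3.2** (a) Let $K=\mathbb R^k$ in case (B). Then (C2) says that $F$ is locally bounded, and (C1) says that its graph is closed. So for $k\ge2$, condition (1) characterizes well-posedness for all admissible $S$ and $f$ if and only if $F$ is usc. Example 2.1 shows that this equivalence fails in $\ell^2$.

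(b) Noncompactness cannot be omitted from Theorem 3.2. Let $K\subseteq\mathbb R^k$ be compact, let $\eta(x,y)=x-y$, and let $F$ be single-valued with graph dense in $K\times\mathbb R^k$. Then $F$ is not cosmically closed. Nevertheless, (1) implies well-posedness for every admissible $S$ and every convex lsc $f$.

To see this, let $x\in S(x)$ and let $p$ be an ε-subgradient of $f$ at $x$. Arbitrarily near $x$ there are nonempty open subsets of $\operatorname{int}K$ on which $f<f(x)+\varepsilon$. They contain points $x'$ with $F(x')$ arbitrarily near $-p$. Hence $x\in\overline{Q_{3\varepsilon}}$ for every ε, and (1) allows $S$ at most one fixed point.

By (S1), $S$ is lsc with closed convex values. Michael's theorem (Ref. [11]) therefore provides a continuous selection through any prescribed point of its graph. Each selection has a fixed point, by Brouwer's theorem. So $S$ has exactly one fixed point $x$, every continuous selection fixes it, and $S(x)=\{x\}$. Then $x$ is a solution, and (1) gives well-posedness.

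## 4 Well-Posedness in the Generalized Sense

When several solutions are allowed, the diameter is replaced by the Kuratowski measure $\alpha(A)$. This is the infimum of the numbers $r>0$ such that finitely many sets of diameter at most $r$ cover $A$. The counterpart of (1) is

$$Q_\varepsilon\ne\emptyset\quad\forall\varepsilon>0,\qquad\lim_{\varepsilon\to0}\alpha(Q_\varepsilon)=0. \tag{14}$$

Here the two restrictions in Theorem 3.2 are not needed.

**Theorem 4.1** *In case (A) or case (B), the following statements are equivalent.*

(i) *$F$ is cosmically closed.*

(ii) *For all admissible $S$ and $f$, (MQVLI) is well-posed in the generalized sense if and only if (14) holds.*

(iii) *For all continuous linear $f$ and all $S$ satisfying (H1) and (H2), condition (14) implies that (MQVLI) is well-posed in the generalized sense.*

*Proof* (i)⇒(ii). We follow the proof of Theorem 4.1 in Ref. [3], using our Lemma 3.1. If (14) holds, approximating sequences exist. Each of them has a tail in every $Q_\varepsilon$, so its range is totally bounded. It therefore has a convergent subsequence, whose limit is a solution by Lemma 3.1.

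Conversely, let the problem be well-posed in the generalized sense. Then each $Q_\varepsilon$ is nonempty. Suppose that $\alpha(Q_\varepsilon)>2r>0$ for all ε. No finite family of balls of radius $r$ covers $Q_{1/n}$, so we can choose $x_n\in Q_{1/n}$ at mutual distances greater than $r$. This approximating sequence has no convergent subsequence, a contradiction.

(ii)⇒(iii). The data in (iii) are admissible in both cases.

(iii)⇒(i). Suppose that $F$ is not cosmically closed. If $\dim E\ge2$ and $K$ is noncompact, Theorem 3.2 contradicts (iii), because (1) implies (14).

Otherwise $E$ is finite-dimensional, since $K$ has interior points. Repeat the construction in the proof of Theorem 3.2 with $h\equiv z$ and $\delta=1$. Steps 1 and 2 remain valid, because they do not use the lower bound on $\|h(\xi)-\xi\|$. All values of $S$ now lie in one bounded set. Hence each $Q_\varepsilon$ is nonempty and bounded, and (14) holds. But Step 2 gives an approximating sequence converging to a point that is not a solution. This contradicts (iii). □

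**Remark 4.1** Statement (iii) is the same in cases (A) and (B). Thus the two versions of Definition 2.3 are equivalent whenever both apply, in particular for $\eta(x,y)=x-y$. Moreover, within these two cases, any hypothesis on $F$ and η that yields the characterization (14) for all the data in (iii) implies cosmic closedness.
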